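# When the Server Must Wait: Near-Tight Time Bounds for Gradient-Based Federated Learning against Both Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server that does not wait for stragglers may hear mostly from adversaries. A popular remedy is to screen the replies with a small trusted dataset. We determine when this removes the need to wait, for smooth nonconvex objectives, worst-case delays, and devices that return one gradient per request.

Suppose that about one in $K$ prompt replies is benign and that delays are at most $D$. Benign gradients have absolute dissimilarity $\rho$ and a small relative dissimilarity $B>0$. The server privately holds $n$ samples of directional variance $\sigma^2$. Let $T$ be the usual iteration bound of gradient descent for reaching gradient norm $\varepsilon$. The critical accuracy is of order $K(\rho+\sigma\sqrt{\ln T/n})$.

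Above it, $O(T)$ rounds suffice for every $D$, provided $n\gtrsim\ln(KT)$. Below it, for $K\ge2$ and any fixed $\iota>0$, every algorithm needs $DT^{1-\iota}$ rounds, however it uses stale replies. This lower bound requires $T$ to exceed a polynomial in $n$, $K$, $\rho/\sigma$ and $1/B$, and it holds for $D$ up to $\exp(T^{c})$. It uses a high-dimensional model and a very large population, of which at most 1% is adversarial. Waiting at every step takes $O((K+D)T)$ rounds down to accuracy of order $\rho+\sigma\sqrt{\ln K/n}$, so it is nearly optimal between the two accuracies.

## 1 Introduction

Stragglers and adversaries are two main obstacles to federated learning, and each has a simple treatment on its own. If benign devices have similar gradients, the server can ignore the slow ones. If it hears from all devices, it can outvote a few adversaries. These treatments conflict, because adversaries that are rare in the population can dominate the replies that arrive first.

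Sageflow [1] was designed for this conflict. It groups replies by staleness and scores them on a small dataset held by the server. Its experiments show that shorter waiting raises the attack ratio and defeats conventional robust aggregation. Its convergence theorem concerns strongly convex losses, and its error terms depend on the run itself. This leaves the underlying question open: *can trusted data give the server the accuracy of waiting at the speed of not waiting?*

**Main contributions.** We answer this question for devices that return gradients, under worst-case delays. In the notation of the abstract, put

$$\varepsilon_{\rm fast}=K\Big(\rho+\sigma\sqrt{\ln T/n}\Big),\qquad \varepsilon_{\rm wait}=\rho+\sigma\sqrt{\ln(2K)/n}.$$

Assume $K\ge2$ and $0<B\le1/(128K)$. Let $T$ exceed a polynomial in $n,K,\rho/\sigma,1/B$, with $\ln T\lesssim n$ and $D\le\exp(T^c)$. Our results are as follows, with constants that may depend on $\iota$.

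| Target accuracy | Rounds sufficient | Rounds necessary |
|---|---|---|
| $\varepsilon\gtrsim\varepsilon_{\rm fast}$ | $O(T)$, independent of $D$ | |
| $\varepsilon_{\rm wait}\lesssim\varepsilon\lesssim\varepsilon_{\rm fast}$ | $O((K+D)T)$ | $DT^{1-\iota}$ |

The lower bound is the main result. It permits the server to use stale replies, track identities, keep many models, backtrack, and compute without limit on its trusted data. It holds even if the server spends $\exp(T^c)$ rounds per step to avoid waiting. The benign devices report exact gradients of fixed losses, and the adversary controls only their delays. The hard instances have high dimension and a very large population.

**Related works.** Zeno++ [2], FLTrust [3] and Bant [4] also use server data against a malicious majority. Their guarantees involve the Euclidean error of the server's gradient, which in our model can grow with the dimension. Kardam [5] and the method of [6] are asynchronous, but need adversaries or their updates to be a minority.

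The lower bounds of [7, 8] give an error floor caused by heterogeneity. The time bounds of [9] show that slow workers matter when local losses are arbitrary. Our bound also applies when $\varepsilon\gg\rho$, where any single benign device could solve the problem.

Combining untrusted data with a few verified samples is the semi-verified model of [10]. That repeated use can expose a sample is the central idea of the fingerprinting attacks [11, 12], which [13] adapts to gradient queries. There, an analyst chooses the queries and the data holder must answer them. Here the data holder chooses every query and needs only one good final point. We therefore need an objective that forces it to reveal information.

We borrow chained gates from [16], and the use of hypercontractivity to limit agreement between correlated observers from [17]. Our upper bound uses Catoni's test [15]. It also uses the principle, found for example in [14], that predictable answers do not wear out a holdout set.

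## 2 Problem setup and main results

The server seeks a point $w$ with $\|\nabla F(w)\|\le\varepsilon$. Fix integers $1\le h\le N$, and let

$$K=\lfloor N/h\rfloor,\qquad T=L\Delta/\varepsilon^2 .$$

**Assumption 1 (objective).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2 (devices).** The population is finite, and devices have permanent public identities. A fixed unknown subset is adversarial, and at least a fraction $h/N$ is benign. Each benign device $k$ has a fixed $L$-smooth loss $F_k$. These losses average to $F$ and satisfy

$$\|\nabla F_k(w)-\nabla F(w)\|\le\rho+B\|\nabla F(w)\|\quad\text{for all }w. \tag{1}$$

**Assumption 3 (trusted data).** The server has full access to $n$ i.i.d. sample losses $f_1,\dots,f_n$. For all $w$, we have $\mathbb E\nabla f_j(w)=\nabla F(w)$ and $\operatorname{Cov}\nabla f_j(w)\preceq\sigma^2I$, where $\sigma>0$.

**Assumption 4 (delays).** In round $t$ the server broadcasts one model $w_t$, and each benign device returns $\nabla F_k(w_t)$. There are $N$ *prompt* replies, which arrive first and within round $t$. At least $h$ of them are benign. All other benign replies arrive by the end of round $t+D-1$.

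The adversary chooses the delays and the replies of the adversarial devices. It knows the instance and the algorithm, and it is computationally unbounded. It sees the broadcasts, but not the trusted samples or the server's coins. The server knows all numerical parameters.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $T\ge1$ and $B\le1/(128K)$. There is an absolute constant $C$ such that an $\varepsilon$-stationary point can be found with probability at least $0.9$:*

*(a) in $CT$ rounds, if $n\ge C\ln(2KT)$ and $\varepsilon\ge CK\big(\rho+\sigma\sqrt{\ln(2KT)/n}\big)$;*

*(b) in $C(K+D)T$ rounds, if $n\ge C\ln(2K)$ and $\varepsilon\ge C\big(\rho+\sigma\sqrt{\ln(2K)/n}\big)$.*

**Theorem 2.** *For every $\iota\in(0,1/2]$ there are $c_\iota,C_\iota>0$ with the following property. Let $K\ge2$, $0<B\le1$, and*

$$T\ge\Big(\frac{2nK(1+\rho/\sigma)}{B}\Big)^{C_\iota},\qquad D\le\exp(T^{c_\iota}),\qquad \varepsilon\le c_\iota K\Big(\rho+\sigma\sqrt{\frac{\ln T}{n}}\Big).$$

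*Consider any randomized algorithm that stops within $DT^{1-\iota}$ rounds. There are an instance and an adversary satisfying Assumptions 1–4 for which its output $\hat w$ has $\|\nabla F(\hat w)\|>\varepsilon$ with probability at least $0.9$. The instance has dimension at most $T$ and at most $NDT^{O(n^2)}$ devices, of which at most 1% are adversarial.*

## 3 Proposed schemes and proof of Theorem 1

### 3.1 Filtering with the trusted data

Fix a broadcast $w$ and let $\mu=\nabla F(w)$. For a confidence parameter $\ell\le n/4$, set

$$\delta=2\sigma\sqrt{\ell/n},\qquad r(v)=4(\rho+B\|v\|).$$

The server processes the prompt replies in two steps.

**Grouping.** While some remaining reply $v$ has at least $h$ remaining replies, itself included, within distance $\frac52(\rho+B\|v\|)$, declare $v$ a *leader* and delete those replies. There are at most $K$ leaders. Call two leaders *close* if $\|v-v'\|\le2\delta+2\max\{r(v),r(v')\}$.

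**Testing.** Let $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$. For leaders that are not close, say that $v$ *beats* $v'$ if

$$\sum_{j=1}^n\psi\Big(\frac{\delta}{2\sigma^2}\Big\langle\nabla f_j(w)-\frac{v+v'}2,\ \frac{v'-v}{\|v'-v\|}\Big\rangle\Big)<0 .$$

Two leaders cannot beat each other, since $\psi$ is odd. A *winner* is a leader that beats every leader not close to it.

### 3.2 Key lemmas and proofs

**Lemma 1.** *Some leader satisfies $\|v-\mu\|\le r(v)$. Let $v^*$ be the first one.*

*(i) If $w$ and the replies are independent of the trusted data, then $v^*$ is a winner with probability at least $1-Ke^{-\ell}$. In that case every winner is close to $v^*$.*

*(ii) Leaders close to $v^*$ lie within $\|\mu\|/7+20(\rho+\delta)$ of $\mu$. Leaders in the connected component of $v^*$ in the closeness graph lie within $\|\mu\|/7+10K(\rho+\delta)$ of $\mu$.*

*Proof.* Let $\varrho=\rho+B\|\mu\|$. A benign reply $v$ has $\rho+B\|v\|\ge(1-B)\varrho$, so all benign replies lie within its grouping radius. Grouping therefore cannot stop before it deletes a benign reply. The leader $v$ that does so satisfies

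$$\|v-\mu\|\le\tfrac52(\rho+B\|v\|)+\varrho\le\tfrac72(\rho+B\|v\|)+B\|v-\mu\|,$$

which gives $\|v-\mu\|\le r(v)$.

(i) In a test of $v^*$ against $v'$, the inner product has mean below $-\delta$ and variance at most $\sigma^2$. As $\psi$ is increasing, we may assume that the mean equals $-\delta$. We have $e^{\psi(x)}\le1+x+x^2/2$ and $\delta\le\sigma$. Markov's inequality then bounds the failure probability by $(1-\delta^2/4\sigma^2)^n\le e^{-\ell}$. Take a union bound over $v'$.

(ii) Consider a connected set of at most $k$ leaders that contains $v^*$, where $k\in\{2,K\}$. Let $x$ be their largest distance from $\mu$. Following a path from $v^*$ gives

$$x\le2k\big(\delta+4\rho+4B(\|\mu\|+x)\big).$$

Since $8kB\le1/8$, we obtain $x\le\|\mu\|/7+10k(\rho+\delta)$. ∎

**Lemma 2.** *Run $w_{t+1}=w_t-a_t/L$ from $0$ for $T'=\lceil36T\rceil$ steps, where $\|a_t-\nabla F(w_t)\|\le\|\nabla F(w_t)\|/7+\varepsilon_0$. The iterate with the smallest $\|a_t\|$ has gradient norm at most $\varepsilon/2+5\varepsilon_0$.*

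*Proof.* Smoothness gives

$$2L\big(F(w_{t+1})-F(w_t)\big)\le-\|\nabla F(w_t)\|^2+\|a_t-\nabla F(w_t)\|^2 .$$

Summing yields $\min_t\|\nabla F(w_t)\|^2\le3(L\Delta/T'+\varepsilon_0^2)$. Among any points with estimates of this accuracy, the point with the smallest estimate has gradient norm at most

$$\tfrac43\min_t\|\nabla F(w_t)\|+\tfrac73\varepsilon_0 . \tag{2}$$

Combining the two bounds proves the lemma. ∎

### 3.3 Proof of Theorem 1

**(a) Ignoring stragglers.** Take $\ell=\ln(10KT')$. In each round the server finds a winner and lets $a_t$ be the *first leader in its component*. If there is no winner, it takes $a_t=0$.

Consider a reference run that always uses the first leader in the component of $v^*$. This run is independent of the trusted data. By Lemma 1(i), with probability at least $0.9$, $v^*$ is a winner in all its rounds. On that event the actual run equals the reference run, by induction on $t$. Lemma 2 then applies with $\varepsilon_0=10K(\rho+\delta)$.

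**(b) Waiting for stragglers.** Sample $k=3(K+1)$ devices uniformly. At least one is benign with probability $1-e^{-3}>0.95$ or more. Run one descent for each sampled device, using only that device's replies and treating overdue replies as zero. One step of all the runs takes at most $k+D$ rounds. By Lemma 2, one of the $k$ resulting points has gradient norm at most $\varepsilon/2+5\rho$.

The trusted data have not been used so far. Broadcast the $k$ points and estimate each gradient by a winner, with $\ell=\ln(20kK)$. Output the point with the smallest estimate. By Lemma 1 and (2), its gradient norm is at most $2\varepsilon/3+54(\rho+\delta)\le\varepsilon$, except with a further probability $0.05$. ∎

## 4 Proof of Theorem 2

The hard objective has many stages, which must be solved in order. The server can finish a stage by waiting $D$ rounds. To finish sooner, it must use its trusted data to choose among ambiguous prompt replies, and then broadcast its choices. We show that every such shortcut reveals, on average, a constant amount of information about which samples it holds. Only $O(n\ln T)$ shortcuts are therefore possible in expectation.

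### 4.1 Additional notations for proof

**Parameters.** The constants $c,C,c_0,c_1,C_1,\dots$ and those in $O(\cdot)$ are absolute. Let $Z=T^{\iota/C_1}$, and set

$$m=d=\lceil Z^{C_2}\rceil,\quad E=\lceil4T^{1-\iota}\rceil,\quad M=\lceil T^{C_3}\rceil,\quad u=c_1B,\quad H=\frac{\sqrt m}{u},\quad\lambda=\frac{c_1}{Hd}.$$

Here $c_1$ is small, $C_2$ and $C_3$ are large, and $C_1$ is large compared with $C_2$. For suitable $c_\iota,C_\iota$, the hypotheses make $Z$ larger than $n$, $K$, $\rho/\sigma$, $1/B$, $\ln D$, $\ln M$, and any required constant.

Multiplying all losses by a constant, we may assume $\varepsilon=c_0/2$, where $c_0$ comes from Lemma 3. Decreasing $\rho$ and $\sigma$ by a common factor only shrinks the class of instances. So, if $c_\iota$ is small, we may also assume

$$K\Big(\rho+\sigma\sqrt{\ln Z/n}\Big)=2\pi C_4, \tag{3}$$

where $C_4$ is large enough for Lemmas 4 and 5. Put

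$$s=\sigma/C_4,\qquad \zeta=s\sqrt{\ln Z/n},\qquad\rho_0=\min\{\rho/C_4,\ \pi/K\}.$$

Both $s$ and $\zeta$ lie between $Z^{-O(1)}$ and $Z^{O(1)}$.

**Angles.** Call the angles $2\pi k/K$, for $0\le k<K$, *centers*. Around each center place the same grid of offsets in $[-\rho_0,\rho_0]$, with endpoints included and gaps at most $\zeta$. This gives angles $\alpha_1\le\dots\le\alpha_G$ with $G=Z^{O(1)}$. By (3), all consecutive gaps are at most $\zeta$. Since $K\ge2$, the points $(\cos\alpha_a,\sin\alpha_a)$ average to zero.

**Random variables.** For each *stage* $e\in[E]$ and *block* $i\in\{0,\dots,m-1\}$, draw independently:

- a uniform unit vector $\theta_{e,i}\in\mathbb R^d\subset\mathbb R^{d+1}$;
- standard Gaussians $\xi^j_{e,i}\in\mathbb R^{d+1}$ for $j\in[M]$, which define the *atoms* $z^j_{e,i}=\theta_{e,i}+s\xi^j_{e,i}$;
- a uniform *position* $J_{e,i}\in[G]$, and a standard Gaussian $\nu_{e,i}\in\mathbb R^d$.

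Let $\mathcal N_e$ collect the variables of stage $e$. Let $S$ be a list of $n$ independent uniform indices in $[M]$. The server's samples will correspond to the atoms $z^j$ with $j\in S$.

**Circles.** Fix a block and a set $A\subset[M]$ with $|A|\le2n^2$. Let $\hat z$ be the projection of $\sum_{j\in A}z^j$ onto $\mathbb R^d$. Let $\theta^\circ$ be the projection of $\theta$ onto the span of $\hat z$, and let $r=\|\theta-\theta^\circ\|=(1-\|\theta^\circ\|^2)^{1/2}$.

Form an orthonormal pair from $(\theta-\theta^\circ)/r$ and the normalized component of $\nu$ orthogonal to $\hat z$ and $\theta$. Rotate this pair within its plane by $-\alpha_J$ to obtain $(\nu_1,\nu_2)$. The *circle* of the block is

$$\mathcal C(\alpha)=\theta^\circ+r(\nu_1\cos\alpha+\nu_2\sin\alpha),\qquad\text{so that}\quad\theta=\mathcal C(\alpha_J).$$

Given the atoms indexed by $A$, the density of $\theta$ is proportional to $\exp(\langle\theta,\hat z\rangle/s^2)$. This density is invariant under rotations that fix $\hat z$. Hence, given those atoms, $\theta^\circ$ and $J$, the pair $(\nu_1,\nu_2)$ is a uniform orthonormal pair in $\hat z^\perp$. Consequently,

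$$J\text{ is independent of }\big((z^j)_{j\in A},\ \mathcal C\big). \tag{4}$$

The $K$ points $\mathcal C(2\pi k/K)$ are the *candidates*. Let $\vartheta_{e,i}(A)$ be the candidate at the center to which $\alpha_J$ belongs. It lies within $\rho_0$ of $\theta_{e,i}$.

**Model and clocks.** The model $w$ has a clock $\tau_e\in\mathbb R$ for each stage and a vector $x_{e,i}\in\mathbb R^d$ for each block. Block $\lfloor\tau_e\rfloor \bmod m$ is the *active* block of stage $e$. Fix the following smooth $m$-periodic functions, with derivatives up to order three bounded by absolute constants.

- $b_i\ge0$ is supported in $[i+\frac13,i+\frac23]$ and has integral $1$ over a period.
- $a_i$ has $a_i'=b_i-1/m$ and minimum $1$. Thus $1\le a_i\le2$.
- $\beta_i\in[0,1]$ equals $0$ on $[i+\frac13,i+\frac23]$ and $1$ outside $(i+\frac16,i+\frac56)$.

A block is *frozen* when $\beta_i(\tau_e)=1$. Every inactive block is frozen. With trigonometric functions applied coordinatewise, define

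$$y_{e,i}=x_{e,i}-\beta_i(\tau_e)\frac\lambda2\sin\frac{2x_{e,i}}{\lambda},\qquad\Pi(y)=\frac{(y,1)}{\sqrt{1+\|y\|^2}},\qquad q_{e,i}=\langle\theta_{e,i},\Pi(y_{e,i})\rangle,$$

$$\bar q_e=\frac1m\sum_iq_{e,i},\qquad\tilde q_e=\frac1m\sum_ia_i(\tau_e)q_{e,i}.$$

**Objective.** Fix a smooth nondecreasing $g^\circ$ that is $0$ below $5/32$ and $1$ above $7/32$. Let $g$ be its convolution with $N(0,s^2/m)$ conditioned on $[-\frac1{32},\frac1{32}]$. Then $g$ is nondecreasing, equals $0$ below $1/8$, and equals $1$ above $1/4$. The *gates* are $g_0=1$ and $g_e=g(\bar q_e)$. Define

$$F=\Omega+\sum_{e=1}^E g_{e-1}\Big[\sum_ia_i(\tau_e)\big(\tfrac12-q_{e,i}\big)-3m\Big], \tag{5}$$

$$\Omega=\sum_{e,i}\Big[\frac{\|x_{e,i}\|^2}{2R_0^2}+\beta_i(\tau_e)H\lambda\Big\|1-\cos\frac{x_{e,i}}\lambda\Big\|_1\Big],$$

where $R_0\ge2$ is a large absolute constant. The last term is a steep ripple of small height. Its purpose is to hide the frozen blocks inside the relative dissimilarity $B$.

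### 4.2 Key lemmas and proofs

**Lemma 3 (landscape).** *(i) If $\bar q_e\le1/4$ for some $e$, then $\|\nabla F\|\ge c_0:=R_0^{-3}$.*

*(ii) For every stage $e$,*

$$\Big(\sum_{i\text{ frozen}}\|\nabla_{x_{e,i}}q_{e,i}\|^2\Big)^{1/2}\le Cu(1+\|\nabla F\|).$$

*Proof.* The negative partial derivative of (5) with respect to $q_{e,i}$ is

$$\Gamma_{e,i}=g_{e-1}a_i(\tau_e)+g'(\bar q_e)\Big[3-\frac1m\sum_{i'}a_{i'}(\tau_{e+1})\big(\tfrac12-q_{e+1,i'}\big)\Big].$$

The second term is absent for $e=E$. The bracket lies in $[0,4]$, so $g_{e-1}\le\Gamma_{e,i}\le C$.

(i) Take the first such $e$, so that $g_{e-1}=1$. Let $i$ be its active block, and write $x,q,\Gamma$ for the quantities of that block. Then

$$\partial_{\tau_e}F=b_i(\tau_e)\big(\tfrac12-q\big)-\big(\tfrac12-\bar q_e\big)+O(H\lambda d).$$

If the first term is nonpositive, this derivative is at most $-1/8$.

Otherwise $b_i>0$ and $q<1/2$. Then $\beta_i=0$ and $y_{e,i}=x$. With $R=\sqrt{1+\|x\|^2}$, we have

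$$\nabla_xF=\frac{x}{R_0^2}-\frac\Gamma R\Big(\theta-\frac{qx}{R}\Big),\qquad\langle\nabla_xF,\theta\rangle=\frac{Rq}{R_0^2}-\frac{\Gamma(1-q^2)}R .$$

There are three cases.

- If $R\le R_0$ and $q\ge0$, the inner product is at most $-1/(4R_0)$.
- If $R\le R_0$ and $q<0$, it is at most $-R_0^{-3}$, because $1-q^2\ge R^{-2}$.
- If $R>R_0$, the component of $\nabla_xF$ along $x$ is at least $\|x\|/R_0^2-\Gamma/R^3\ge1/(4R_0)$.

(ii) On a frozen block, the Jacobian of $y$ with respect to $x$ is diagonal with entries $2\sin^2(x/\lambda)$. Also $\|y-x\|\le1$. Hence

$$\|\nabla_xq\|\le\frac{C\min\{1,\|\sin(x/\lambda)\|\}}{1+\|x\|}.$$

From $\nabla_xF=H\sin(x/\lambda)+x/R_0^2-\Gamma\nabla_xq$ we get $H\|\sin(x/\lambda)\|\le\|\nabla_xF\|+\|x\|+C$. Therefore $\|\nabla_xq\|\le C(1+\|\nabla_xF\|)/H$. Sum the squares and use $H=\sqrt m/u$. ∎

We next build the benign devices. For a unit vector $\vartheta\in\mathbb R^d$, let

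$$\Psi_{e,i,\vartheta}=g_{e-1}\Big[m\tilde q_e-a_i(\tau_e)\langle\vartheta,\Pi(y_{e,i})\rangle\Big].$$

Adding $\Psi_{e,i,\vartheta}$ to the $e$-th summand of (5) removes all its dependence on $\theta_e$, and puts $\vartheta$ in block $i$.

**Lemma 4 (benign devices).** *Let $\|\vartheta-\theta_{e,i}\|\le\rho_0$. There are $Z^{O(1)}$-smooth functions $U_1,U_2,U_3$, determined by $e,i,\vartheta,\theta_{e-1},\theta_e$, such that:*

*(i) each $F\pm U_k$ satisfies (1);*

*(ii) $U_k=0$ wherever $g_{e-1}=0$;*

*(iii) at any point where block $i$ is active and $|\bar q_e|,|\tilde q_e|\le u$, some $k$ has $\nabla U_k=\nabla\Psi_{e,i,\vartheta}$.*

*Proof.* Let $\chi\in[0,1]$ be a product of smooth cutoffs in $\bar q_e$, $\tilde q_e$ and $\tau_e$. It equals $1$ when $|\bar q_e|,|\tilde q_e|\le u$ and $\tau_e\in[i,i+1]$ modulo $m$. It is supported where $|\bar q_e|,|\tilde q_e|\le2u$ and $\tau_e\in[i-\frac16,i+\frac76]$ modulo $m$. We can take $\|\nabla\chi\|\le C/u$.

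Choose smooth periodic $\eta_1,\eta_2,\eta_3$ with

$$\eta_k(0)=0,\qquad|\eta_k|\le u^2,\qquad|\eta_k'|\le1,\qquad|\eta_k''|\le C/u^2,$$

such that at every real number some $\eta_k'$ equals $1$. Three shifts of a smoothed triangle wave, with constants subtracted, have these properties. Write $\Psi=\Psi_{e,i,\vartheta}$ and put $U_k=\chi\cdot\eta_k(\Psi)$. Claims (ii), (iii) and the smoothness bound are immediate.

For (i) it suffices to work on the support of $\chi$. There all blocks $i'\ne i$ of stage $e$ are frozen. The bracket in $\Psi$ equals

$$\sum_{i'\ne i}a_{i'}q_{e,i'}+a_i\langle\theta_{e,i}-\vartheta,\Pi(y_{e,i})\rangle .$$

The last term has gradient $O(\rho_0)$. The sum has clock derivative $-\frac1m\sum_{i'\ne i}q_{e,i'}=O(u)$, and Lemma 3(ii) bounds its other derivatives. The bracket itself is $O(um)$. Lemma 3(ii) also gives $m\|\nabla g_{e-1}\|\le C(1+\|\nabla F\|)$. Together these yield

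$$\|\nabla U_k\|\le\|\nabla\Psi\|+Cu\le C\rho_0+Cu(1+\|\nabla F\|).$$

On this support $\|\nabla F\|\ge c_0$, by Lemma 3(i). The right side is thus at most $\rho+B\|\nabla F\|$ when $C_4$ is large and $c_1$ is small. ∎

For the trusted data, let $f(w;z)$ be the function (5) with $z$ in place of $\theta$ and $g^\circ$ in place of $g$. Put $p_0=1/(100n)$ and $\bar f=\frac1M\sum_jf(\cdot;z^j)$. Let $P$ give mass $(1-p_0)/M$ to each $f(\cdot;z^j)$, and mass $p_0$ to the function

$$F+\frac{1-p_0}{p_0}(F-\bar f).$$

The mean of $P$ is exactly $F$.

**Lemma 5 (trusted data).** *With probability at least $0.99$ over the atoms, $P$ satisfies Assumption 3.*

*Proof.* Fix $w$ and a unit direction $v$, with stage components $v_e$. First let $z\sim N(\theta,s^2I)$. Let $X_e(z)$ be the derivative along $v$ of the $e$-th summand of $f(w;z)$. With $\bar a_e=\frac1m\sum_ia_i(\tau_e)$,

$$X_e=(g^\circ)'(\bar q_{e-1})\big(\tfrac{\bar a_e}2-3-\tilde q_e\big)\cdot m\,\partial_v\bar q_{e-1}+g^\circ(\bar q_{e-1})\cdot m\,\partial_v\big(\tfrac{\bar a_e}2-\tilde q_e\big),$$

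where the gate is the constant $1$ for $e=1$.

The quantities $\bar q_e,\tilde q_e$ are linear forms in $z_e$ with coefficient norm $O(m^{-1/2})$. The quantities $m\partial_v\bar q_e$ and $m\partial_v\tilde q_e$ are linear forms with coefficient norm $O(\|v_e\|)$. At $z=\theta$ they are therefore $O(\sqrt m\|v_e\|)$. Since $m\ge s^2$, it follows that

$$\mathbb E\big(X_e(z)-X_e(\theta)\big)^2\le Cs^2\big(\|v_{e-1}\|^2+\|v_e\|^2\big).$$

Summands with $|e-e'|\ge2$ are independent. Hence $\operatorname{Var}\partial_vf(w;z)\le Cs^2$.

Because $\|\Pi\|=1$, we have $\bar q_e(z)\sim N(\bar q_e(\theta),s^2/m)$. So $\mathbb Ef(\cdot;z)$ is (5) with the gate function $g^\circ*N(0,s^2/m)$. This function and its derivative differ from $g$ and $g'$ by at most $Ce^{-cm/s^2}$. Thus $\|\mathbb E\nabla f-\nabla F\|\le s\sqrt{p_0}$ everywhere.

We pass to the atoms by a standard uniform bound [19, Example 19.7 and Corollary 19.35]. Suppose a class of functions is indexed by a subset of the unit ball of $\mathbb R^k$. Suppose also that $\Lambda(\xi)$ bounds both the functions and their Lipschitz constants in the index. Then the expected uniform deviation of $M$-sample means is $O(\|\Lambda\|_2\sqrt{k/M})$.

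The function $\partial_vf-\partial_vF$ and its square depend on $(w,v)$ only through the coefficients of the affine forms above. After rescaling the index, we may take $k=T^{O(1)}$ and $\Lambda=T^{O(1)}(1+\|\xi\|)^6$. For large $C_3$, with probability at least $0.99$, both deviations are therefore at most $\min\{s^2,s\sqrt{p_0}\}$. In that case

$$\operatorname{Var}_P(\partial_vf)\le\frac1M\sum_j\big(\partial_vf(w;z^j)-\partial_vF\big)^2+\frac{\|\nabla F-\nabla\bar f\|^2}{p_0}\le Cs^2\le\sigma^2.\qquad∎$$

**Lemma 6 (few atoms do not locate $\theta$).** *Let $v$, with $\|v\|\le1$, be a function of $k$ atoms of a block and of variables independent of that block. Then*

$$\Pr\big(|\langle\theta,v\rangle|\ge x\big)\le2\exp\Big(\frac{k}{2s^2}-\frac{dx^2}4\Big).$$

*Proof.* If the atoms were pure noise, $v$ would be independent of $\theta$. The spherical cap bound would then give probability at most $2e^{-dx^2/2}$. The likelihood ratio of the true law to that law has second moment $e^{k/s^2}$. Apply the Cauchy–Schwarz inequality. ∎

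The main lemma concerns the following game. A player knows $S$, the atoms indexed by $S$ in all stages, and private coins. Let $V_{e-1}=(\mathcal N_1,O_1,\dots,\mathcal N_{e-1},O_{e-1})$ be the public record. Stage $e$ proceeds as follows.

1. Set $A_e=\{j:\Pr(j\in S\mid V_{e-1})>1/(2n)\}$, so that $|A_e|\le2n^2$. The player receives the circles of stage $e$ for $A=A_e$.
2. The player lists sets $\mathcal R_1,\dots,\mathcal R_D\subset[G]^m$, each of density at most $p$.
3. The stage is a *hit* if some set contains $J_e$. In that case $O_e=(\mathcal R_1,\dots,\mathcal R_l)$, where $\mathcal R_l$ is the first such set. Otherwise $O_e=\bot$. The player then learns $V_e$.

**Lemma 7 (hits reveal the sample).** *Let $\gamma=1/(3ZG^2)$ and $\kappa=\gamma/(1+\ln G)$. For every strategy, the expected number of hits is at most $EDp^{\kappa/3}+2n\ln M$.*

*Proof.* Fix $e$ and condition on $V_{e-1}$, which fixes $A=A_e$. Write $J=J_e$. Let $W$ consist of the circles and the stage-$e$ atoms indexed by $A$. Let $P_0$ be the unconditional law of $\mathcal N_e$, with expectation $\mathbb E_0$.

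By (4), under $P_0$ the vector $J$ is uniform and independent of $W$. Given $(W,J)$, the atoms outside $A$ are independent Gaussians with means $\mathcal C_i(\alpha_{J_i})$.

*Step 1: factorization.* Let $o=(\mathcal R_1,\dots,\mathcal R_l)$. Given $S$ and $V_{e-1}$, the law of $\mathcal N_e$ on the event that the list begins with $o$ has a density $\varphi_{S,o}^2$ with respect to $P_0$. We claim that $\varphi_{S,o}$ depends only on the circles and the stage-$e$ atoms indexed by $S$.

Indeed, given $S$ and $\mathcal N_1,\dots,\mathcal N_{e-1}$, the variable $\mathcal N_e$ has law $P_0$. The finite-valued records $O_1,\dots,O_{e-1}$ and the present list depend on $\mathcal N_e$ only through those circles and atoms. The claim follows from Bayes' rule. Summing over the prefixes of each length gives

$$\sum_o\mathbb E_0\varphi_{S,o}^2=D.$$

*Step 2: hypercontractivity.* Fix $S$ and $W$. In one block, let $Q_a$ be the law of the atoms indexed by $S\setminus A$ when the position is $a$. The means of $Q_a$ and $Q_{a+1}$ differ by at most $\sqrt n\,\zeta=s\sqrt{\ln Z}$. Hence

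$$\int\min(dQ_a,dQ_{a+1})\ge\Pr\Big(|N(0,1)|\ge\tfrac12\sqrt{\ln Z}\Big)\ge\frac1Z .$$

Let a function $\varphi$ of these atoms have mean $\mu_a$ and variance $v_a$ under $Q_a$. Integrating over the common part of the two laws gives

$$v_a+v_{a+1}\ge\frac{(\mu_a-\mu_{a+1})^2}{2Z}.$$

For uniform $a$, the Cauchy–Schwarz inequality now yields

$$\operatorname{Var}(\mu_a)\le\frac G2\sum_a(\mu_a-\mu_{a+1})^2\le2ZG^2\,\mathbb E v_a .$$

Since $\operatorname{Var}\varphi=\operatorname{Var}(\mu_a)+\mathbb Ev_a$, we get $\operatorname{Var}(\mu_a)\le(1-\gamma)\operatorname{Var}\varphi$.

Put $\varrho=\sqrt{1-\gamma}$. The map $\varphi\mapsto\mu$ is then the $L^2$-contraction $\varphi\mapsto\mathbb E\varphi+(\mu-\mathbb E\varphi)/\varrho$, followed by the noise operator $N_\varrho=\varrho\,\mathrm{Id}+(1-\varrho)\mathbb E$. The blocks are independent given $W$. So conditional expectation given $J$ is an $L^2$-contraction followed by $N_\varrho^{\otimes m}$.

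The general hypercontractivity theorem [18, Chapter 10] states that $N_\varrho^{\otimes m}$ has norm at most $1$ from $L^2([G]^m)$ to $L^q([G]^m)$ whenever $q>2$ and $\varrho^2\le G^{-(1-2/q)}/(q-1)$. For $q=2+\kappa$, the right side is at least $e^{-\gamma}\ge\varrho^2$. By Hölder's inequality, every set $\mathcal R$ of density at most $p$ therefore satisfies

$$\mathbb E_0\Big[\mathbf 1\{J\in\mathcal R\}\,\mathbb E_0[\varphi_{S,o}\mid W,J]^2\Big]\le p^{\kappa/3}\,\mathbb E_0\varphi_{S,o}^2 . \tag{6}$$

*Step 3: hits require conditional variance.* Let $\mathcal J_o=\mathcal R_l\setminus\bigcup_{l'<l}\mathcal R_{l'}$, and define

$$\mathcal L_S=\sum_o\mathbb E_0\big[\mathbf 1\{J\in\mathcal J_o\}\operatorname{Var}_0(\varphi_{S,o}\mid W,J)\big].$$

Splitting the second moment and applying (6), we obtain

$$\Pr(\text{hit}\mid S,V_{e-1})=\sum_o\mathbb E_0\big[\mathbf 1\{J\in\mathcal J_o\}\varphi_{S,o}^2\big]\le\mathcal L_S+Dp^{\kappa/3}. \tag{7}$$

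*Step 4: conditional variance is information.* Let $\Phi_S$ be the square root of the density of $(\mathcal N_e,O_e)$ given $S$ and $V_{e-1}$. On the outcome $o$ it equals $\mathbf 1\{J\in\mathcal J_o\}\varphi_{S,o}$. Let $I_e$ be the mutual information between $S$ and $(\mathcal N_e,O_e)$ for the given value of $V_{e-1}$.

Draw $S,S'$ independently from the posterior given $V_{e-1}$. Let $\mathcal D$ be the event that they share no index outside $A$. Then

$$2I_e\overset{(a)}\ge\mathbb E\|\Phi_S-\Phi_{S'}\|_2^2\overset{(b)}\ge\mathbb E\big[(\mathcal L_S+\mathcal L_{S'})\mathbf 1_{\mathcal D}\big]\overset{(c)}\ge\mathbb E\mathcal L_S .$$

For (a), let $\bar\Phi$ be the square root of the mixture density. Then $\mathbb E\|\Phi_S-\Phi_{S'}\|_2^2\le2\mathbb E\|\Phi_S-\bar\Phi\|_2^2$, and relative entropy dominates $\|\Phi_S-\bar\Phi\|_2^2$.

For (b), on $\mathcal D$ the variables $\varphi_{S,o}$ and $\varphi_{S',o}$ are independent under $P_0$ given $(W,J)$. Their mean squared difference is then at least the sum of their variances.

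For (c), each index outside $A$ belongs to $S'$ with probability at most $1/(2n)$. So $\Pr(\mathcal D\mid S)\ge1/2$.

Finally, the chain rule gives $\sum_e\mathbb EI_e=I(S;V_E)\le n\ln M$. Summing (7) over the stages completes the proof. ∎

### 4.3 Proof of Theorem 2

**The population.** We create one group of devices for each stage $e$. For every block $i$ and every $A\subset[M]$ with $|A|\le2n^2$, apply Lemma 4 with $\vartheta=\vartheta_{e,i}(A)$. Include $hD$ benign copies of each of the six losses $F\pm U_k$. Add $(N-h)D$ adversarial devices to the group, and assign the group's identities by a uniformly random permutation.

All of this is fixed before training and is independent of $S$. The benign losses average to $F$ and satisfy (1). The adversarial fraction is at most $K/(6m)\le1\%$. There are at most $NDT^{O(n^2)}$ devices.

The Hessian of $F$ is block tridiagonal over the stages, so all these losses are $Z^{O(1)}$-smooth. Also $F(0)-\inf F\le4Em$. For large $C_1$, the product of these two bounds is at most $T\varepsilon^2$, and the dimension $E(1+md)$ is at most $T$. Rescaling $w$ and the losses together, so that gradients are unchanged, gives the prescribed $L$ and $\Delta$.

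**An ideal run.** Give the algorithm the samples $f(\cdot;z^j)$ for $j\in S$. Treat its output as one last broadcast. Let $F^{(e)}$ be (5) with only its first $e$ summands.

The adversary opens the stages in order. On opening stage $e$, it computes $A_e$ and the corresponding circles. For a model $w$, let $\mathcal R_e(w)$ be the set of $J\in[G]^m$ such that

$$\Big|\frac1m\sum_i\omega_i\big\langle\mathcal C_{e,i}(\alpha_{J_i})-\theta^\circ_{e,i},\ \Pi(y_{e,i})\big\rangle\Big|>\frac u2$$

holds for the weights $\omega_i=1$ or for the weights $\omega_i=a_i(\tau_e)$. For uniform $J$, the terms are independent, centered and bounded by $2$. By Hoeffding's inequality, $\mathcal R_e(w)$ has density at most $p=4e^{-mu^2/32}$.

While stage $e$ is open, a broadcast $w$ is handled as follows.

- If $J_e\in\mathcal R_e(w)$, the stage closes with a *hit*. The same broadcast is then examined in stage $e+1$.
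- Otherwise, let $i$ be the active block. For each of its $K$ candidates $\vartheta$, the value $\nabla(F^{(e)}+\Psi_{e,i,\vartheta})(w)$ is delivered as $h$ prompt replies. The remaining $N-Kh$ prompt replies repeat the first value.
- After $D$ broadcasts have been answered, the stage closes with a *timeout*.

The run is stopped if all stages close.

The prompt replies come from devices of group $e$ that have not been prompt before. Those for the candidate $\vartheta_{e,i}(A_e)$ come from $h$ benign devices with the corresponding loss $F+U_k$, where $k$ satisfies $\eta_k'(\Psi(w))=1$. All the others come from adversarial devices.

When stage $e$ closes, all pending replies to the broadcasts answered in it are delivered. A benign device of a group up to $e$ delivers $\nabla(F^{(e)}\pm U_k)$, with its own perturbation. Every other device delivers $\nabla F^{(e)}$. This schedule obeys Assumption 4.

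**There are few hits.** The ideal run is a strategy in the game of Lemma 7. The values of the prompt replies depend only on earlier stages and on the circles. Their identities are uniform among the unused identities of the group, so the player can generate them with private coins. It completes the permutation consistently once the stage is disclosed.

The player can therefore simulate the $D$ broadcasts that would occur without a hit, and list their sets $\mathcal R_e(w)$. It uses empty sets after the algorithm stops. On learning $V_e$, it rewinds to the hit if there was one, and computes the late replies. The adversary observes $O_e$, so it can compute $A_{e+1}$.

Since $\kappa u^2\ge Z^{-O(1)}$ with an exponent that does not depend on $C_2$, a large $C_2$ gives $EDp^{\kappa/3}\le1$. By Lemma 7 and Markov's inequality, with probability at least $0.95$ the number of hits is at most

$$20(1+2n\ln M)\le E/4 .$$

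At most $T^{1-\iota}\le E/4$ timeouts precede the output. Hence the output is answered in some stage $e\le E$.

**The ideal run is the real run.** Let $\mathcal G$ be the event that both of the following hold.

- $\|\theta^\circ_{e,i}\|\le u/4$ for every block and every $A$ with $|A|\le2n^2$.
- $|q_{e,i}(w)|\le u/2$ for every block and every broadcast $w$ issued before stage $e$ opens.

Before stage $e$ opens, the ideal run depends on $\mathcal N_e$ only through the atoms indexed by $S$. Lemma 6 thus applies to both conditions. There are at most $Em\big((M+1)^{2n^2}+DE\big)$ events to exclude. A union bound gives $\Pr(\mathcal G)\ge0.99$ for large $C_2$.

On $\mathcal G$, a broadcast answered in stage $e$ satisfies

$$|\bar q_{e'}|,\ |\tilde q_{e'}|\le u\qquad\text{for all }e'\ge e. \tag{8}$$

For $e'=e$, this follows from $J_e\notin\mathcal R_e(w)$ and the first condition. For $e'>e$, it follows from the second.

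By (8), the gates $g_e,g_{e+1},\dots$ vanish near $w$. Thus $F=F^{(e)}$ near $w$, and the perturbations of later groups vanish there by Lemma 4(ii). Lemma 4(iii) covers the prompt benign replies. So every benign reply in the ideal run is the exact gradient of that device's loss. The real run, which uses the same rules for delays and adversarial replies, therefore coincides with the ideal run on $\mathcal G$.

**Conclusion.** Applying (8) and Lemma 3(i) to the output gives $\|\nabla F(\hat w)\|\ge c_0>\varepsilon$.

A sample from $P^n$ can be coupled to equal $(f(\cdot;z^j))_{j\in S}$ with probability at least $1-np_0=0.99$. Adding the failure probabilities of this coupling, Lemma 5, the bound on hits and $\mathcal G$ gives at most $0.08$. So, with probability at least $0.92$, the random instance satisfies Assumptions 1–4 and the algorithm fails. By averaging, the algorithm fails with probability at least $0.9$ on some fixed admissible instance. ∎

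## 5 Additional discussions

**Impact of each ingredient.** The barrier needs stragglers, adversaries and a fixed trusted dataset together. Under the conditions of Theorem 1, removing any one of them removes both the factor $K$ in the accuracy and the factor $D$ in the time.

- Without adversaries we have $K=1$, and Theorem 1(a) applies.
- Without stragglers we have $D=1$, and Theorem 1(b) takes $O(KT)$ rounds.
- With $n$ fresh trusted samples in every round, the server can descend along a winner. Lemmas 1 and 2 then give accuracy $O(\rho+\sigma\sqrt{\ln(2KT)/n})$ in $O(T)$ rounds.

**Comparison with Sageflow [1].** With one local step, staleness-aware grouping and loss-based scoring are covered by Theorem 2, whatever their weights and thresholds. The same holds for waiting for a portion of the devices. In the worst case covered by the theorem, no such rule goes below the order of $\varepsilon_{\rm fast}$ without paying for the full delay $T^{1-\iota}$ times. This is consistent with the experiments of [1], which use random delays and fixed attacks.

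**Limitations.** Theorem 2 does not cover several local steps per request, convex objectives, or $B=0$, although $B$ may be a small negative power of $T$. Its population is very large. When $\rho=0$, the vector $\vartheta_{e,i}(A)$ does not depend on $A$, and $NDT^{O(1)}$ devices suffice. We do not know whether a population of that size suffices for $\rho>0$. We have not optimized the exponents $c_\iota$ and $C_\iota$, and the attack is not computationally efficient.
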